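# EXACT INTERIOR PENALTY FUNCTIONS GENERATED BY SELF-CONCORDANT BARRIERS

Claude

*Autonomous unpublished manuscript*

A self-concordant barrier $F$ with parameter $\nu$ generates the interior penalty function $-\exp(-F/\nu)$. We ask when $F$ can be chosen so that this penalty is exact for a linear objective on a compact convex set. For convex $C^3$ constraints, scalar or matrix, that satisfy Slater's condition, this is possible if and only if strict complementarity and quadratic growth hold. One barrier then serves all such objectives, and hence almost all objectives. If the logarithmic barrier of these constraints is self-concordant, an arbitrarily small increase of its parameter suffices. On an arbitrary convex body, exactness forces the points with objective error $t$ to lie within $t^{1/2}\exp(o(\ln^{2/3}(1/t)))$ of the solution, and the exponent $2/3$ cannot be lowered.

## 1. Basic definitions

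Let $X\subset\mathbb E^n$, $n\ge2$, be a convex body, i.e. a compact convex set with nonempty interior $X^0$. We study the problem

$$f_*=\min_{x\in X}f(x),\qquad f(x)=\langle c,x\rangle,\quad c\ne0. \tag{1.1}$$

Put $\ell=f-f_*$ and $X_t=\{x\in X\mid \ell(x)=t\}$. Primes denote derivatives at a point $x$ along a vector $h$, and $|h|$ is the Euclidean norm. The letter $C$ denotes positive constants that do not depend on $x,h,t$.

Following [1], a convex function $F\in C^3(X^0)$ is a self-concordant barrier with parameter $\nu$, or a *$\nu$-barrier*, if it tends to $+\infty$ at the boundary and

$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\nu F''. \tag{1.2}$$

The second inequality says that $b=\exp(-F/\nu)$ is concave. We extend $b$ by zero to $\partial X$ and form

$$R(x,y)=y^{-1}f(x)-b(x),\qquad y>0. \tag{1.3}$$

In the terminology of Yevtushenko and Zhadan [2], $-b$ is an interior penalty function. They call $R$ an exact auxiliary function (e.a.f.) on $X\times Y$ when, for each $y\in Y$, its minimizers over $X$ are precisely the solutions of (1.1).

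**Definition 1.** *A $\nu$-barrier is exact for $c$ if (1.3) is an e.a.f. on $X\times Y$ for some nonempty $Y$.*

Put $y_*=\inf_{X^0}\ell/b$. For $0<y<y_*$ the function $R$ is an e.a.f. For $y>y_*$ its minimizer is an interior point, which lies on the central path of $F$. Thus exactness means that

$$b\le C\ell\quad\text{on }X. \tag{1.4}$$

In this case the central path, parametrized by $y$, ends at a positive value of the parameter.

Exact exterior penalties go back to [3, 4], and a criterion for them in convex programming was given in [5]. Interior penalties formed from concave gauges were studied in [6]. The closest work is [2]. For constraints $g(x)\le0$ with a Lagrange multiplier $w_*\neq0$, it proves the exactness of $-(\sum|g^i|^p)^{1/p}$ when $p<0$. For $p=0$ the penalty is the geometric mean, which is generated by the logarithmic barrier. The condition of [2] then requires every multiplier to be positive, so that every constraint is active.

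This raises the question of whether exactness and self-concordance can be had together in ordinary problems. We have not found it considered before. Section 2 gives obstructions valid for every barrier. Sections 3 and 4 show that for smooth constraints there are no others.

We shall use the following facts from [1] and [7, Chapter 4]. Let $\|h\|_x=(F'')^{1/2}$ and $\omega(r)=r-\ln(1+r)$. Then $\nu\ge1$, and $x+h\in X^0$ whenever $\|h\|_x<1$. With $r=\|h\|_x$,

$$\omega(r)\le F(x+h)-F(x)-\langle\nabla F(x),h\rangle\le\omega(-r), \tag{1.5}$$

where the right inequality requires $r<1$. Also,

$$x+h\in X,\quad\langle\nabla F(x),h\rangle\ge0\quad\Longrightarrow\quad\|h\|_x\le3\nu. \tag{1.6}$$

Hence the norm $N=N(x,h)=\inf\{s>0\mid x\pm h/s\in X\}$ satisfies

$$N\le\|h\|_x\le3\nu N. \tag{1.7}$$

## 2. Necessary conditions for exactness

Let $x_*$ solve (1.1), and put $K_*=\{a\mid\langle a,x-x_*\rangle\ge0\ \ \forall x\in X\}$. Two classical conditions will be needed.

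**Condition A** (strict complementarity). The vector $c$ lies in the relative interior of $K_*$.

**Condition B** (quadratic growth). $|x-x_*|^2\le C\ell(x)$ for all $x\in X$.

**Theorem 1.** *Let $X$ be any convex body, and let some $\nu$-barrier be exact for $c$. Then the solution $x_*$ is unique, condition A holds, and*

$$\max_{x\in X_t}|x-x_*|\le t^{1/2}\exp\big(o(\ln^{2/3}(1/t))\big),\qquad t\to0. \tag{2.1}$$

*Moreover, there is a vector $u$ with $\langle c,u\rangle=1$ such that the sets $D_t=X_t-x_*-tu$ satisfy*

$$-D_t\subseteq7\nu D_t\quad\text{for all small }t>0. \tag{2.2}$$

**Proof.** Move a solution $x_*$ to the origin and scale $c$ so that $y_*=1$. Let $x(t)$ minimize $F$ on $X_t$, and put $\beta(t)=b(x(t))$. The function $\beta$ is concave and $\sup\beta(t)/t=1$. Hence $\beta(t)/t$ increases to $1$ as $t\downarrow0$. Since $\nabla F(x(t))$ is parallel to $c$, the set $X_t-x(t)$ lies between the balls of radii $1$ and $3\nu$ in $c^\perp$, for the norm $\|\cdot\|_{x(t)}$.

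Fix $s$ with $\nu\ln(s/\beta(s))<\omega(1/2)$ and put $u=x(s)/s$. For $t\le s$ concavity gives $b(tu)\ge t\beta(s)/s$, while $\beta(t)\le t$. Thus $F(tu)-F(x(t))<\omega(1/2)$, and (1.5) gives $\|tu-x(t)\|_{x(t)}<1/2$. So $D_t$ lies between the balls of radii $1/2$ and $3\nu+1/2$, which proves (2.2).

Let $T$ be the closed cone generated by $X$, and let $Z$ be the closure of $\bigcup_{t\le s}t^{-1}D_t$. Then $u+Z=\{x\in T\mid\langle c,x\rangle=1\}$, so the recession cone of $Z$ is $T\cap c^\perp$. By (2.2) this cone is a subspace. If condition A failed, separation would give $h\in T\cap c^\perp$ not orthogonal to $K_*$, and then $-h\notin T$. So condition A holds.

To prove (2.1), fix a unit vector $\xi\in c^\perp$ and put

$$\sigma(t)=\max\{\langle\xi,h\rangle\mid h\in c^\perp,\ \|h\|_{x(t)}\le1\},\qquad A(t)=\nu\sigma(t)^2/\beta(t).$$

For every real $\tau$, the function

$$\beta_\tau(t)=\max_{x\in X_t}\,[b(x)+\tau\langle\xi,x\rangle]$$

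is concave in $t$. Write $x=x(t)+h$ and $r=\|h\|_{x(t)}$. By (1.5) and (1.6), $b(x)/\beta\le1-r^2/C$ on $X_t$, so the maximum is attained where $r=O(|\tau|\sigma/\beta)$. For $r\le1/2$, (1.5) also gives $b(x)/\beta=1-r^2/(2\nu)+O(r^3)$. Consequently, when $t$ and $\tau^2A/t$ are small,

$$\beta_\tau+\beta_{-\tau}=2\beta+\tau^2A+O\big((\tau^2A)^{3/2}t^{-1/2}\big). \tag{2.3}$$

The terms $\pm\tau\langle\xi,x(t)\rangle$ have cancelled.

Put $t_k=2^{-k}$, $A_k=A(t_k)$, $q_k=\beta(t_k)/t_k$, and

$$\Delta_k\varphi=\varphi(t_k)-\tfrac13\varphi(t_{k-1})-\tfrac23\varphi(t_{k+1}).$$

This expression is nonnegative for concave $\varphi$. Since $q_k$ increases to $1$,

$$t_k^{-1}\Delta_k\beta=\tfrac23(q_k-q_{k-1})-\tfrac13(q_{k+1}-q_k)\le\varepsilon_k,$$

where the positive numbers $\varepsilon_k=q_k-q_{k-1}+2^{-k}$ have a finite sum.

Let $M_k=\max(A_{k-1},A_k,A_{k+1})$, and apply $\Delta_k$ to (2.3) with $\tau^2=\varepsilon_k^{2/3}t_k/M_k$. For large $k$ we get $0\le\tau^2\Delta_kA+C\varepsilon_kt_k$, that is,

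$$\Delta_kA\ge-C\varepsilon_k^{1/3}M_k.$$

In particular, $M_k\le4A_k$ for large $k$. With $d_k=\ln(A_{k+1}/A_k)$ it follows that

$$\tfrac13e^{-d_{k-1}}+\tfrac23e^{d_k}\le1+C\varepsilon_k^{1/3}.$$

Since $e^s\ge1+s$, we have $d_k\le\frac12d_{k-1}+C\varepsilon_k^{1/3}$. Summing the positive parts gives

$$\ln A_k\le C+C\sum_{i\le k}\varepsilon_i^{1/3}=o(k^{2/3}),$$

where the last step is Hölder's inequality applied to a tail of the series.

The width of $X_{t_k}$ in the direction $\xi$ is at most $6\nu\sigma(t_k)\le C(t_kA_k)^{1/2}$. Let $\xi$ run through an orthonormal basis of $c^\perp$ and recall that $t_ku\in X_{t_k}$. This gives (2.1) for $t=t_k$. The other values follow from $(t_{k+1}/t)X_t\subseteq X_{t_{k+1}}$ for $t_{k+1}<t\le t_k$. Finally, every solution is a limit of points of $X_t$ as $t\downarrow0$, so the solution is unique. □

For example, take $f(z,t)=t$ in the plane. On the set $|z|^p\le t\le1$ with $p>2$, no barrier is exact, by (2.1). On the set $z_+^2+|z_-|^{3/2}\le t\le1$, where $z_\pm$ are the positive and negative parts of $z$, conditions A and B both hold. Yet no barrier is exact, because the sections $[-t^{2/3},t^{1/2}]$ violate (2.2).

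On the other hand, exactness on a general body does not imply condition B.

**Theorem 2.** *For every $0<\gamma<2/3$ there are a plane convex body, an objective, and a barrier exact for it, such that $\operatorname{diam}X_t\ge t^{1/2}\exp(\ln^\gamma(1/t))$ for all small $t$.*

**Proof.** Let $f(z,t)=t$, and put

$$s=\ln(1/t),\quad w=t^{1/2}e^{s^\gamma},\quad\zeta=z/w,\quad\delta=\gamma s^{\gamma-1},\quad r=(\zeta^2+\delta^2)^{1/2}.$$

Then $\delta_s=O(\delta^2)$ and $\delta_{ss}=O(\delta^3)$. Since $\gamma<2/3$, the function $\delta^3$ is integrable at infinity. Also

$$\lambda:=-t^2w_{tt}/w=\tfrac14-\delta^2-\delta_s,$$

so the region $\Omega=\{|\zeta|\le1,\ s\ge s_0\}$ is convex for large $s_0$. On $\Omega$ define

$$b=t(1-P),\qquad P(\zeta,s)=\zeta^2+r^3+\Lambda\int_s^\infty\delta^3+e^{s_0-s}.$$

We choose $\Lambda$ large first, and $s_0$ afterwards.

Use the basis $(tw_t\zeta,t)$, $(w,0)$, and write $\|h\|$ for the Euclidean norm of the coordinates of $h$ in it. Differentiating along the curves $\zeta=\mathrm{const}$, we find that $\nabla b/t$ has components $a=(1-P+P_s,-P_\zeta)$, and that $M=-\nabla^2b/t$ has entries

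$$M_{11}=P_{ss}-P_s+\lambda\zeta P_\zeta,\qquad M_{12}=(\tfrac12+\delta)P_\zeta-P_{\zeta s},\qquad M_{22}=P_{\zeta\zeta}.$$

Here $P_\zeta=\zeta(2+3r)$, $P_{\zeta\zeta}=2+3r+3\zeta^2/r$ and $P_{\zeta s}=O(\delta^2|\zeta|)$. The first two $s$-derivatives of $r^3$ are $O(\delta^3)$, and the integral term is convex in $s$. Hence, with $C$ independent of $\Lambda$ and of large $s_0$,

$$M_{11}-\frac{M_{12}^2}{M_{22}}\ge\frac{3\zeta^4}{8r}+\Lambda\delta^3+2e^{s_0-s}-C(\delta\zeta^2+\delta^3)\ge\frac{\zeta^4}{4r}+2e^{s_0-s}. \tag{2.4}$$

For the last step, $C\delta\zeta^2\le\zeta^4/(8r)$ when $|\zeta|/\delta$ is large. Otherwise this term is $O(\delta^3)$ and is absorbed by $\Lambda\delta^3$.

Thus $b$ is concave on $\Omega$. It is negative where $|\zeta|=1$ or $s=s_0$. So the closure $X$ of $\{b>0\}$ is a convex body, and $\Phi=-\ln b$ tends to infinity at its boundary.

If $|\zeta|+e^{s_0-s}$ is less than a small constant, then $M+aa^T$ is close to $\operatorname{diag}(1,2)$. Elsewhere the bounded matrix $M$ is uniformly positive definite by (2.4). Since $0<1-P\le1$ on $X^0$, it follows that

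$$\Phi''\ge\|h\|^2/(C(1-P)).$$

The function $r^3$ is homogeneous of degree three in $(\zeta,\delta)$, so the derivatives of $P$ up to third order are bounded. Therefore $|b'''|\le Ct\|h\|^3$, and

$$|\Phi'''|\le3(\Phi'')^{3/2}+|b'''|/b\le C(\Phi'')^{3/2}.$$

For large $\nu$, the function $\nu\Phi$ is thus a $\nu$-barrier. It is exact because $b\le t$. For small $t$ the points with $\zeta=\pm1/2$ belong to $X$, since $P\to3/8$ there. Hence $\operatorname{diam}X_t\ge w$. □

## 3. Exact barriers for smooth constraints

From now on the compact set $X$ is given by

$$X=\{x\in\mathbb E^n\mid G(x)\succeq0\},\qquad G(0)\succ0. \tag{3.1}$$

Here $G$ is a $C^3$ map into the symmetric $m\times m$ matrices which is concave, in the sense that $\langle G(x)z,z\rangle$ is concave in $x$ for each $z$. Convex inequalities $g^i(x)\le0$ correspond to $G=-\operatorname{diag}(g^1,\dots,g^m)$, and semidefinite programs to affine $G$. The second condition in (3.1) is Slater's condition. No other constraint qualification is assumed.

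**Theorem 3.** *The set (3.1) has a barrier $F$ with parameter $\nu=140^2n^2(n+m)$ such that, for every $c\ne0$, the following are equivalent:*

*(a) $F$ is exact for $c$;*

*(b) some barrier on $X$, with any parameter, is exact for $c$;*

*(c) conditions A and B hold.*

*These statements are true for almost every $c$.*

We first prepare two differentiation formulas and a lemma.

Let $H$ be a concave $C^3$ matrix function, positive definite on $X^0$. Put $\Psi=-\ln\det H$, $P=H^{-1/2}H'H^{-1/2}$ and $Q=-H^{-1/2}H''H^{-1/2}\succeq0$. For $s>N$ we have $0\prec H(x\pm h/s)\preceq H\pm H'/s$, so the eigenvalues of $P$ lie in $[-N,N]$. Since $\Psi'''=-\operatorname{tr}(2P^3+3PQ+H^{-1}H''')$, we obtain

$$\Psi'=-\operatorname{tr}P,\qquad\Psi''=\operatorname{tr}(P^2+Q),\qquad|\Psi'''|\le3N\Psi''+|\operatorname{tr}H^{-1}H'''|. \tag{3.2}$$

Next, given $q>0$ and countably many convex functions $\Phi_j\in C^3(X^0)$, put

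$$\Phi=q^{-1}\ln\sum_j\varepsilon_je^{q\Phi_j},\qquad p_j=\varepsilon_je^{q(\Phi_j-\Phi)}. \tag{3.3}$$

The numbers $\varepsilon_j>0$ are always taken to decrease so fast that this series and those below converge absolutely and uniformly on compact subsets of $X^0$. Let $E$ denote the average with weights $p_j$, and let $\xi_j=\Phi_j'-\Phi'$. Then

$$\Phi'=E\Phi_j',\qquad\Phi''=E\Phi_j''+qE\xi_j^2,\qquad\Phi'''=E\Phi_j'''+3qE(\xi_j\Phi_j'')+q^2E\xi_j^3.$$

So an inequality $(\Phi_j')^2\le\nu\Phi_j''$ that holds for all $j$ also holds for $\Phi$. If $|\Phi_j'|\le aN$ for all $j$, then

$$|\Phi'''|\le E|\Phi_j'''|+6qaN\Phi''. \tag{3.4}$$

Let $1-d(x)$ be the Minkowski function of $X$. Concavity gives $G(x)\succeq d(x)G(0)$ on $X$. For $v\in\partial X$ let $k\ge1$ be the dimension of $\ker G(v)$. Split $G$ into blocks according to this kernel and its orthogonal complement, and form the $k\times k$ matrix

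$$S=G_{11}-G_{12}G_{22}^{-1}G_{21}.$$

If $k=m$, we put $S=G$. The matrix $S$ is defined on the open convex set $\{G_{22}\succ0\}$, which contains $X^0$ and $v$. Its quadratic form is a partial minimum of that of $G$. Therefore $S$ is concave, $S(v)=0$, and

$$C^{-1}d\,I\preceq S\preceq CI\quad\text{on }X^0. \tag{3.5}$$

**Definition 2.** *The point $v$ is rigid if there is no $h\ne0$ along which $S'=S''=0$ at $v$.*

**Lemma 1.** *Let $v$ be rigid, and write $U_r$ for the open ball of radius $r$ about $v$. There are $r,\mu>0$ and a positive concave function $\rho\in C^3(X^0)$ with the following properties.*

*(i) Near the closure of $U_{3r}$ we have $G_{22}\succ0$, and $\rho$ has a $C^3$ extension with $\rho''\le-\mu|h|^2$. On $X^0\setminus U_{2r}$ the difference $\rho-\ln\det(I+S)$ is a positive constant.*

*(ii) On $X^0$ we have $\operatorname{tr}S\le C\rho$, $d\le C\rho$ and $|h|\le C\rho^{1/2}N$.*

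*(iii) Let $x_*\in U_r$ solve (1.1), with $\dim\ker G(x_*)=k$, and let condition A hold. Then $\rho\le C\ell$ on $X^0$, and condition B holds.*

**Proof.** The function $\rho_0=\ln\det(I+S)$ is positive and concave on $X^0$. At $v$, rigidity gives $\rho_0''=\operatorname{tr}S''-\operatorname{tr}((S')^2)<0$ for $h\neq0$. Choose $r$ and $\mu$ so that $G_{22}\succ0$, $I+S\succ0$ and $\rho_0''\le-2\mu|h|^2$ near the closure of $U_{3r}$. Let $\varphi\ge0$ be smooth, equal to $0$ on $U_r$ and to $1$ outside $U_{2r}$. For small $\eta>0$, the function $\rho=\rho_0+\eta\varphi$ is concave on $X^0$ and satisfies (i).

The first two inequalities in (ii) follow from (3.5). Outside $U_{2r}$ the third follows from $\rho\ge\eta$ and $|h|\le N\operatorname{diam}X$. Let $x\in U_{2r}$ and $N=1$. For a small constant $\kappa>0$, both points $x\pm\kappa h$ lie in $X^0\cap U_{3r}$. Then

$$0\le\rho(x+\kappa h)+\rho(x-\kappa h)\le2\rho(x)-\mu\kappa^2|h|^2,$$

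which completes (ii).

In (iii), counting ranks gives $S(x_*)=0$, so $\rho(x_*)=0$. For $a=\nabla\rho(x_*)$ we get $0<\rho(x)\le\langle a,x-x_*\rangle$ on $X^0$, whence $a\in K_*$. By condition A, $c-a/C\in K_*$ for large $C$. Therefore $\rho\le\langle a,x-x_*\rangle\le C\ell$. On $X\cap U_{3r}$, property (i) gives $\frac\mu2|x-x_*|^2\le\langle a,x-x_*\rangle\le C\ell$. This extends to all of $X$, with a larger constant, because $\ell$ is linear on segments issuing from $x_*$. □

For each $k$, cover the rigid points with kernel of dimension $k$ by countably many of the balls $U_r$ centred at such points. This gives a countable family $S_j,\rho_j,k_j$, $j\ge1$, which does not depend on $c$. By Lemma 1,

$$x_*\text{ rigid, condition A}\quad\Longrightarrow\quad\text{condition B, and }\rho_j\le C\ell\text{ for some }j. \tag{3.6}$$

**Proof of Theorem 3.** Clearly (a) implies (b).

*Necessity.* Any solution $v$ that satisfies (2.1) is rigid. Indeed, suppose that $S'=S''=0$ at $v$ along $h\neq0$. Then $S(v\pm\tau h)=O(\tau^3)$. By concavity, the derivative of $S$ at $v$ along $-v$ is at least $S(0)\succ0$. Hence, for a large fixed $\Lambda$, the points $v\pm\tau h-\Lambda\tau^3v$ lie in $X^0$ for small $\tau>0$. Optimality forces $\langle c,h\rangle=0$. These points thus have $\ell$ of order $\tau^3$ and distance from $v$ of order $\tau$, contrary to (2.1).

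By Theorem 1 and (3.6), (b) now implies (c). Since condition B implies (2.1), we also see that (c) gives $\rho_j\le C\ell$ for some $j$. To obtain (a), it therefore suffices to construct a barrier with $b\le C_j\rho_j$ for every $j$.

*An almost exact barrier.* Let $W$ be the polar body of $X$, and put

$$F_0(x)=\ln\int_W(1-\langle\eta,x\rangle)^{-6n}d\eta,\qquad\Phi_0=F_0/(6n),\qquad b_0=e^{-\Phi_0}.$$

Up to an additive constant, $F_0$ is the logarithm of the integral of $s^{5n-1}e^{-s+\langle\xi,x\rangle}$ over the cone $\{(\xi,s)\mid s>0,\ \xi\in sW\}$. This integrand is log-concave. So $F_0''$ and $F_0'''$ are the variance and the third central moment of a log-concave random variable. By [8, Lemma 2], that moment is at most twice the variance to the power $3/2$ in absolute value. This way of proving self-concordance is taken from [8]; see [9] for a version with weights.

The function $b_0$ is concave, being a multiple of a power mean of negative order of affine functions. Choose $\eta_0\in W$ with $\langle\eta_0,x\rangle=1-d$. On the subset $(1-d)\eta_0+dW$ of $W$ we have $1-\langle\eta,x\rangle\le Cd$. Hence

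$$b_0\le Cd^{5/6}. \tag{3.7}$$

Thus $F_0$ is a $6n$-barrier, and (1.7) gives

$$N^2\le6n\Phi_0'',\qquad|\Phi_0'''|\le36nN\Phi_0''. \tag{3.8}$$

*Local penalties.* For $j\ge1$ put

$$b_j=\big(\rho_j(\det S_j)^{1/k_j}\big)^{1/2},\qquad\Phi_j=-\ln b_j,\qquad\theta_j=\rho_j^{3/2}/d.$$

The function $b_j$ is concave. By (3.5) and Lemma 1,

$$C_j^{-1}(\rho_jd)^{1/2}\le b_j\le C_j\rho_j. \tag{3.9}$$

We claim that, for suitable $C_j$ and $\tau_j>0$,

$$|\Phi_j'''|\le3N\Phi_j''+C_j\theta_jN^3, \tag{3.10}$$

$$N^2\le8m\Phi_j''\quad\text{wherever }\theta_j\le\tau_j. \tag{3.11}$$

In proving these we omit the index $j$ from $S,\rho,k,\theta$.

In $U_{3r}$ apply (3.2) to $S$ and to $\rho$. The remainders are at most $C|h|^3/d\le C\theta N^3$, which gives (3.10) there. Outside $U_{3r}$ the function $\rho$ is bounded away from zero, and

$$\ln\det S=\ln\det G-\ln\det G_{22},\qquad\rho=\ln\det(G+\Pi)-\ln\det G_{22}+\mathrm{const},$$

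where $\Pi$ is the orthogonal projector onto $\ker G(v)$. By (3.2), the first three derivatives of each logarithm on the right are $O(N)$, $O(N^2/d)$ and $O(N^3/d)$. Therefore $|\Phi_j'''|\le CN^3/d\le C\theta N^3$, and (3.10) holds everywhere.

For (3.11), note that $\rho^{1/2}\le C\theta$. So a small $\theta$ forces $x\in U_{2r}$. Suppose that $\Phi_j''\le1/(8k)$. Then $(-\ln\rho)''\le1/4$, so $\mu|h|^2\le\rho/4$. Hence $x\pm h\in U_{3r}$ and $|h|^3\le C\theta d$. Also $\operatorname{tr}(P^2+Q)\le1/4$ in (3.2) for $H=S$. Taylor's formula and (3.5) give

$$S(x\pm h)\succeq(1-\tfrac12-\tfrac18)S(x)-C\theta d\,I\succeq0$$

when $\theta$ is small. Thus $x\pm h\in X$ and $N\le1$. Homogeneity in $h$ yields (3.11).

*Combining the penalties.* Use (3.3) with $q=3$ and $\varepsilon_0=1$, so that

$$b=e^{-\Phi}=\Big(b_0^{-3}+\sum_{j\ge1}\varepsilon_jb_j^{-3}\Big)^{-1/3}.$$

By (3.7) and (3.9), $p_j\le\varepsilon_j(b_0/b_j)^3\le C_j\varepsilon_j/\theta_j$. Thus $\Phi_j$ receives little weight where (3.10) is poor or (3.11) does not apply. Take the $\varepsilon_j$ so small that, with the constants of (3.10),

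$$C_jp_j\theta_j\le2^{-j}/(n+m),\qquad p_j\theta_j\le2^{-j-1}\tau_j\qquad\text{on }X^0.$$

At each point, the indices $j\ge1$ with $\theta_j>\tau_j$ have total weight at most $1/2$. So (3.8) and (3.11) give $N^2\le16(n+m)\Phi''$.

All the $b_j$ are positive and concave, so $|\Phi_j'|\le N$ and $(\Phi')^2\le\Phi''$. From (3.4), (3.8) and (3.10),

$$|\Phi'''|\le(36n+18)N\Phi''+\frac{N^3}{n+m}\le70nN\Phi''\le280n(n+m)^{1/2}(\Phi'')^{3/2}.$$

Also $\Phi\ge\Phi_0$ tends to infinity at the boundary. Hence $F=\nu\Phi$ is a $\nu$-barrier for the stated $\nu$. It satisfies $b\le\varepsilon_j^{-1/3}b_j\le C_j\rho_j$, so (c) implies (a).

*Almost every objective.* By [10], for almost every linear perturbation of a proper convex function, zero lies in the relative interior of the subdifferential at any minimizer. For the indicator function of $X$ this is condition A.

By Aleksandrov's theorem, the concave Lipschitz function $c\mapsto f_*(c)$ has a second-order expansion almost everywhere. At such a point $c$, for all $\xi$ and all $x\in X$,

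$$\langle c+\xi,x\rangle\ge f_*(c+\xi)\ge f_*(c)+\langle\xi,x_*\rangle-C|\xi|^2.$$

The choice $\xi=(x_*-x)/(2C)$ gives condition B. □

## 4. Exact modified logarithmic barriers

When $G$ is affine, or the constraints $g^i$ are convex and quadratic, $-\ln\det G$ is an $m$-barrier [1]. In such cases the parameter in Theorem 3 can be greatly reduced.

**Theorem 4.** *Let $X$ be given by (3.1), and suppose that $F=-\ln\det G$ is a $\nu$-barrier. For every $\nu_1>\nu$ there is a $\nu_1$-barrier on $X$ that is exact for all $c$ satisfying conditions A and B.*

**Proof.** Fix $\bar\nu\in(\nu,\nu_1)$. Choose $\delta,q>0$ with $2+\delta+6q\bar\nu\le2(\nu_1/\bar\nu)^{1/2}$. Consider one member $S,\rho,k$ of the family in (3.6), with centre $v$.

At the point $(1-t)v$ we have $\det G=O(t^k)$, while concavity gives $(\det G)^{1/\nu}\ge t/C$. Hence $k\le\nu$, and $a=\bar\nu-k$ is positive. Put $L=-\ln\rho$. Since $\det G=\det S\det G_{22}\le C\rho^k$,

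$$F\ge kL-C\quad\text{on }X^0. \tag{4.1}$$

Let $T$ be large, so that the region $L\ge T$ lies in $U_{2r}$. There $F=-\ln\det S-\ln\det G_{22}$, and the second term is convex with bounded gradient. By (3.2), Lemma 1 and (1.7),

$$|F'|\le(kF'')^{1/2}+C|h|\le(k^{1/2}+C\rho^{1/2})(F'')^{1/2}.$$

For large $T$ it follows that

$$(F')^2\le(k+e^{-L/4})F''\quad\text{where }L\ge T. \tag{4.2}$$

In the same region, (3.2) and Lemma 1 give

$$|L'|\le N,\qquad(L')^2\le L''\le CN^2,\qquad|L'''|\le3NL''+C\rho^{1/2}N^3. \tag{4.3}$$

Take a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\chi$ by $\chi(0)=0$ and

$$\dot\chi(s)=\varphi(s/T)(a-e^{-s/4}),$$

where the dot denotes $d/ds$. For large $T$ the function $\chi$ is convex and nondecreasing, and $\chi(s)\ge as-C$. Its second and third derivatives tend to zero uniformly as $T\to\infty$. By (4.3), we can therefore fix $T$ so that the convex function $H_j=\chi(L)$ satisfies

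$$|H_j'|\le\bar\nu N,\qquad(H_j')^2\le\dot\chi(L)H_j'',\qquad|H_j'''|\le3NH_j''+\delta N^3 \tag{4.4}$$

throughout $X^0$.

Where $L\ge T$, we have $k+e^{-L/4}+\dot\chi(L)\le\bar\nu$. So (4.2), (4.4) and the Cauchy inequality give

$$(F'+H_j')^2\le\bar\nu(F''+H_j''). \tag{4.5}$$

Elsewhere $H_j=0$, and (4.5) holds by hypothesis. From (4.1),

$$F+H_j\ge-\bar\nu\ln\rho_j-C_j. \tag{4.6}$$

Do this for every $j\ge1$, and put $H_0=0$. Let $H$ be the combination (3.3) of the $H_j$. Then $\tilde F=F+H$ is the same combination of the $F+H_j$, so $(\tilde F')^2\le\bar\nu\tilde F''$. By (3.4), (4.4) and $N\le(F'')^{1/2}$,

$$|\tilde F'''|\le(2+\delta)(F'')^{3/2}+(3+6q\bar\nu)(F'')^{1/2}H''\le(2+\delta+6q\bar\nu)(\tilde F'')^{3/2}.$$

Here we used $2\alpha^{3/2}+3\alpha^{1/2}\beta\le2(\alpha+\beta)^{3/2}$ for $\alpha,\beta\ge0$.

Since $H$ is bounded below, $(\nu_1/\bar\nu)\tilde F$ is a $\nu_1$-barrier. By (4.6), its function $b=\exp(-\tilde F/\bar\nu)$ is at most $C_j\rho_j$ for every $j$. As in Theorem 3, this gives exactness under conditions A and B. □

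For affine $G$, condition B may be replaced in Theorems 3 and 4 by uniqueness of the solution. Indeed, at $v$ we then have $S'=G_{11}'$ and $S''=-2G_{12}'G_{22}^{-1}G_{21}'$. If both vanish along $h$, then $v\pm\tau h\in X$ for small $\tau$. So a unique solution is rigid, and (3.6) applies. Thus the feasible set of a bounded, strictly feasible linear matrix inequality of order $m$ has, for every $\varepsilon>0$, an $(m+\varepsilon)$-barrier that is exact whenever the solution is unique and strictly complementary. No barrier is exact in any other case.

For a polytope with constraints $g^i(x)=\langle a_i,x\rangle-\alpha_i\le0$ there is also an explicit example, with a larger parameter in general:

$$R(x,y)=y^{-1}f(x)-b(x),\qquad b(x)=\Big[\det\sum_{i=1}^m\frac{a_ia_i^T}{g^i(x)^2}\Big]^{-1/(2n)}.$$

The function $V=-n\ln b$ is Vaidya's volumetric barrier [11], and $\lambda V$ is self-concordant for some $\lambda=O(m^{1/2})$ [1, Section 5.5]. For an $n$-element set $I$ of indices, let $\Delta_I$ be the determinant of the vectors $a_i$, $i\in I$. The Cauchy–Binet formula gives

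$$b^{-2n}=\sum_I\Delta_I^2\prod_{i\in I}|g^i|^{-2}.$$

So $b$ is a multiple of a power mean of order $-2n$ of geometric means. It is therefore concave, and $\lambda V$ is a $\lambda n$-barrier. For a Lagrange multiplier $w_*$ we have $\ell=\sum w_*^i|g^i|$ on $X$. The inequality between the arithmetic and geometric means now shows that $R$ is an e.a.f. on $X\times Y$, where

$$Y=\Big\{y\ :\ 0<y<n\max_I\Big(|\Delta_I|\prod_{i\in I}w_*^i\Big)^{1/n}\Big\}.$$

If the solution is unique, a strictly complementary multiplier is positive on all active constraints, and $Y$ is nonempty.

By contrast, the penalties of [2] with $p<0$ are exact even when a whole facet of the polytope is optimal. By Theorem 1, they cannot be generated by any self-concordant barrier.

The results also apply to a differentiable convex objective $f$ with a solution $x_*$ at which $c=\nabla f(x_*)\neq0$. The inequality $f-f_*\ge yb$ on $X$ is equivalent to $\langle c,x-x_*\rangle\ge yb$ on $X$. One direction is the convexity of $f$. The other follows from $b(x_*+t(x-x_*))\ge tb(x)$ on letting $t\to0$. Conditions A and B are then to be checked for the linearized objective.

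Theorems 3 and 4 are existence results. They give neither an efficient way to evaluate the barriers nor an explicit lower bound for $y_*$. For convex bodies without a representation (3.1) we have given necessary conditions only.
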